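# A Note on the Uncomputability of the Integrality Gap of the Clique LP

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a hereditary graph class $\mathcal G$ closed under clique replacement, the integrality gap of the clique LP for Maximum Weight Independent Set equals $r(\mathcal G)=\sup_{G\in\mathcal G}\chi_f(G)/\omega(G)$. We ask whether this number can be computed when $\mathcal G$ is given by finitely many forbidden induced subgraphs. We show that no algorithm approximates it within any constant factor, even under the promise that it is finite. The same holds for the best constant $c$ in a linear bound $\chi\le c\,\omega$. The proof is a reduction from the undecidability theorem for subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

*Keywords:* Fractional coloring, integrality gap, forbidden induced subgraphs, undecidability.

## 1 Introduction

An instance of Maximum Weight Independent Set (MWIS) consists of a graph $G$ and weights $w:V(G)\to\mathbb R_{\ge0}$. The task is to find $\alpha(G,w)$, the largest total weight of a set of pairwise nonadjacent vertices. A standard upper bound is the value of the clique relaxation

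$$\text{(LP)}\qquad \max\ \sum_{v}w(v)x_v\qquad\text{s.t.}\quad \sum_{v\in C}x_v\le1\ \text{ for all cliques } C,\qquad x\ge0 .$$

The integrality gap of a class $\mathcal G$ is the supremum of the ratio between this value and $\alpha(G,w)$, over all $G\in\mathcal G$ and all nonzero $w$. Let $\chi$, $\chi_f$ and $\omega$ be the chromatic, fractional chromatic and clique numbers, and put

$$r(\mathcal G)=\sup_{G\in\mathcal G}\frac{\chi_f(G)}{\omega(G)},\qquad \bar r(\mathcal G)=\sup_{G\in\mathcal G}\frac{\chi(G)}{\omega(G)} .$$

Chalermsook and Vaz [7] showed that the integrality gap equals $r(\mathcal G)$ when $\mathcal G$ is closed under *clique replacement*, the substitution of a clique for a vertex. They proposed $r(\mathcal G)$ as an object of study.

Many classes of interest have the form $\mathrm{Forb}(\mathcal F)$, the graphs with no induced subgraph in a finite list $\mathcal F$. This suggests the following question.

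*Given the list $\mathcal F$, can one work out, even roughly, how good (LP) is on $\mathrm{Forb}(\mathcal F)$?*

Enumerating graphs gives lower bounds that converge to $r(\mathcal G)$. We show that no procedure gives upper bounds of the right order of magnitude.

**Theorem 1.1** *Let $\phi$ be a nondecreasing function with $\phi(y)=y^{1+o(1)}$ as $y\to\infty$, for example $\phi(y)=Cy$. Neither of the following tasks can be performed by an algorithm.*

- *The input is a finite list $\mathcal F$ such that $\mathcal G=\mathrm{Forb}(\mathcal F)$ is closed under clique replacement and $\bar r(\mathcal G)<\infty$. Output a rational number between $r(\mathcal G)$ and $\phi(\bar r(\mathcal G))$.*
- *The input is a rational $\epsilon>0$ and a finite list of graphs that includes a triangle and a star. Compute, within additive error $\epsilon$, the supremum of $\chi_f$ over the graphs with no subgraph in the list.*

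Since $r\le\bar r$, the first statement rules out constant-factor approximations of both quantities.

The integrality gap of a single graph is the *imperfection ratio* of Gerke and McDiarmid [13]. They proved that it is NP-hard to determine and multiplicative under lexicographic products. Our amplification step rests on the same multiplicativity. The connection in [7] was extended to semidefinite hierarchies in [6]. Bounds on $\bar r$ for particular lists are surveyed in [18], and the bound $\chi_f\le 14/5$ for triangle-free subcubic graphs [10] solves one instance of the second task.

The closest undecidability results we know concern inequalities between subgraph densities, in dense graphs [14] and in bounded-degree graphs [8], and the joint embedding property of $\mathrm{Forb}(\mathcal F)$ [4]. These are exact decision problems. The usual encodings by tilings are poorly suited to ours, because deleting a small fraction of a grid leaves pieces of bounded size. We start instead from the theorem used to refute the Aldous–Lyons conjecture [2,3], which builds on [15]. It enters as a black box. We do not settle whether the finiteness of $r(\mathrm{Forb}(\mathcal F))$ is decidable.

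## 2 The Reduction

A *test* $T$ consists of a finite set $S$ of generators, an integer $R\ge1$, and a family $\mathcal P$ of subsets of $W$. Here $W$ is the set of elements of length at most $R$ in the free group on $S$. An *action* is a finite nonempty set $X$ with a permutation of $X$ for each generator. A point $x\in X$ is *good* if $\{\gamma\in W:\gamma x=x\}\in\mathcal P$, and *bad* otherwise. Let $\mathrm{val}(T)$ be the supremum, over all actions, of the fraction of good points.

**Theorem 2.1** *[2,3] There is an algorithm that turns a Turing machine $M$ into a test $T$ such that $\mathrm{val}(T)=1$ if $M$ halts, and $\mathrm{val}(T)<1$ otherwise.*

In [2], a test is a rational probability distribution on finitely many conditions of the above kind. Its *sofic value* is the supremum, over actions, of the probability that a uniform point satisfies a random condition. To obtain our formulation, call a point good if it satisfies every condition of positive probability. This does not affect whether the value is $1$.

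Given an action on $X$ and a nonempty $U\subseteq X$, each generator induces a partial injection of $U$. Extend it arbitrarily to a permutation of $U$, and call the resulting action a *restriction*. If $Wx\subseteq U$, then $\gamma x$ is unchanged for all $\gamma\in W$, so a good $x$ stays good.

Fix a test $T$ and an integer $k\ge1$. All parameters of the construction will be computable from $T$ and $k$. We compare the case $\mathrm{val}(T)=1$ with the case

$$\mathrm{val}(T)<1\quad\text{and}\quad k\ge\frac{|W|}{1-\mathrm{val}(T)}. \tag{$*$}$$

**Tests $\Longrightarrow$ Flows:** The first step is a finite version of the characterization of nonamenability by flows, due to Block and Weinberger [1].

**Lemma 2.2** *Assume $(*)$. For every action $X$, there is $f:X\times S\to\{-k,\dots,k\}$ such that every good point $x$ satisfies*

$$\sum_{s\in S}\big(f(x,s)-f(s^{-1}x,s)\big)=1. \tag{1}$$

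*Proof.* View $(x,s)$ as an edge from $x$ to $sx$. Let $U$ be a nonempty set of good points, and let $\partial U$ be the set of edges with exactly one end in $U$.

A restriction to $U$ has at least $(1-\mathrm{val}(T))|U|$ bad points. For each such point $x$, take a shortest $\gamma\in W$ with $\gamma x\notin U$ in the original action. Then $\gamma x$ is the outer end of an edge of $\partial U$, and this edge together with $\gamma$ determines $x$. Hence $(1-\mathrm{val}(T))|U|\le|W||\partial U|$, which gives $|U|\le k|\partial U|$.

Give each edge capacity $k$ in either direction, give each good point a supply of $1$, and make the bad points sinks. We have verified the cut condition, so an integral flow exists by the max-flow min-cut theorem. ∎

**Flows $\Longrightarrow$ Typed Graphs:** A *typed graph* has a label on each vertex, and embeddings must preserve labels. Subgraphs need not be induced unless we say so. For each action $X$ we build a typed graph $A(X)$.

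Let $B=\{0\}\cup(S\times[2k])$ and $h=|W||B|$. The elements of $X\times B$ are pairwise nonadjacent vertices, called *terminals*. An assignment $z:X\times B\to\{0,1\}$ encodes the function $f(x,s)=\sum_j z(x,(s,j))-k$. Say that $z$ is *valid at $x$* if (1) holds and $z(\gamma x,0)=1$ for all $\gamma\in W$. Validity is a fixed condition on the pattern $(z(\gamma x,b))_{(\gamma,b)\in W\times B}$. Identify $W\times B$ with $[h]$, and let $\mathcal Z\subseteq\{0,1\}^h$ be the set of patterns violating it.

For every good $x$ and every $\sigma\in\mathcal Z$, add a *gadget*, in the style of the usual reduction to 3-coloring [12]. Write $o=(x,0)$, and let $u_1,\dots,u_h$ be the terminals $(\gamma x,b)$, possibly with repetitions. The gadget consists of the following.

- New triangles $a_ib_ic_i$ for $i\in[h]$, edges $c_ia_{i+1}$ for $i<h$, and edges $oa_1$ and $oc_h$.
- For each $i$ with $\sigma_i=1$, the edge $b_iu_i$.
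- For each $i$ with $\sigma_i=0$, new vertices $d_i,e_i$, the triangle $d_ie_iu_i$, and edges $b_id_i$ and $e_io$.

The new vertices are called *internal*. A gadget has at most $5h$ of them. They form a connected graph, and each has degree at most $3$.

The type of a terminal $(x,b)$ is $b$. The type of an internal vertex is $\sigma$ together with its name in the gadget. Number the types $1,\dots,m$. All degrees are at most $\Delta=5h|W||\mathcal Z|$.

Put $\delta(G)=\frac13-\frac1{\chi_f(G)}$. Thus $\delta(G)\le\eta$ exactly when some random independent set contains each vertex with probability at least $\frac13-\eta$. Set

$$K=2|S|k+1,\qquad \theta=2h|\mathcal Z|,\qquad \eta=\frac1{18K\theta}.$$

**Lemma 2.3** *If $(*)$ holds, every $A(X)$ is 3-colorable. If $\mathrm{val}(T)=1$, some action $X$ has $\delta(A(X))>\eta$.*

*Proof.* Under $(*)$, Lemma 2.2 gives an assignment $z$ that is valid at all good points. Color the terminals by $z$ and consider one gadget. Its vertex $o$ has color $1$. Whenever $\sigma_i=0$, give $e_i$ color $2$ and $d_i$ color $1-z(u_i)$. The neighbor of $b_i$ outside its triangle now has color $1$ if $z(u_i)=\sigma_i$, and color $0$ otherwise.

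By validity there is a first index $j$ with $z(u_j)\ne\sigma_j$. For $i<j$, color $(a_i,b_i,c_i)$ with $(0,2,1)$. For $i=h,\dots,j+1$, color $c_i,b_i,a_i$ greedily in this order. One of $(0,1,2)$ and $(0,2,1)$ is then available for $(a_j,b_j,c_j)$. This proves the first claim.

Now let $\mathrm{val}(T)=1$, and choose $X$ with at most $\eta|X|$ bad points. Let $I$ be an independent set of $A(X)$. Call a point *faulty* if it is bad or if $I$ misses one of the at most $\theta$ listed triangles in its gadgets. Let $U$ be the set of nonfaulty points $x$ with $(x,0)\in I$.

We claim that the indicator of $I$ is valid at every $x\in U$. In a gadget of $x$ we have $a_1,c_h\notin I$. If $I$ contained no $b_i$, it would successively contain $c_1,\dots,c_h$. So it contains some $b_i$. If $\sigma_i=1$, then $u_i\notin I$. If $\sigma_i=0$, then $d_i,e_i\notin I$, so $u_i\in I$. Thus every $\sigma\in\mathcal Z$ is avoided, as claimed.

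Summing (1) over $U$ gives $|U|\le k|\partial U|$. The outer end $y$ of an edge of $\partial U$ has $(y,0)\in I$ by validity, so $y$ is faulty. Each point is an end of at most $2|S|$ edges. Therefore

$$|\{x:(x,0)\in I\}|\le K\cdot|\{\text{faulty points}\}|.$$

Suppose that a random $I$ contains each vertex with probability at least $\frac13-\eta$. It misses any given triangle with probability at most $3\eta$. Taking expectations gives $\frac13-\eta\le K(3\theta\eta+\eta)$. Hence $\frac13\le5K\theta\eta=\frac5{18}$, a contradiction. ∎

A finite list of forbidden subgraphs can only force a graph to resemble some $A(X)$ locally. For a family $\mathcal A$ of typed or untyped graphs, let $\mathrm{Loc}_\ell(\mathcal A)$ consist of the graphs in which every connected subgraph on at most $\ell$ vertices embeds in a member of $\mathcal A$. This class is closed under subgraphs. From now on, $\mathcal A$ is the family of all $A(X)$.

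**Lemma 2.4** *If $(*)$ holds, every graph in $\mathrm{Loc}_{12h}(\mathcal A)$ is 3-colorable.*

*Proof.* Let $G$ be a minimal counterexample, so its minimum degree is at least $3$. A *fragment* is a component of the subgraph induced by the vertices of internal type. Local embeddability shows that a fragment has at most $5h$ vertices and at most $h$ neighboring terminals.

Embed a fragment $Q$, with all its incident edges, in some $A(X)$. Its vertices have degree at least $3$, and their images have degree at most $3$. So the image is an entire gadget, belonging to some good point $x$.

For $(\gamma,b)\in W\times B$ with index $i$, let $\tau_Q(\gamma,b)$ be the terminal of $G$ adjacent to $b_i$ if $\sigma_i=1$, or to $d_i$ if $\sigma_i=0$. Every embedding as above sends it to $(\gamma x,b)$. Define the tuple $\pi_Q(\gamma)=(\tau_Q(\gamma,b))_{b\in B}$, and let $Y$ be the set of all such tuples.

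Suppose that fragments $Q,Q'$, possibly equal, share a neighboring terminal. Together with their neighbors they form a connected graph on at most $12h$ vertices. They therefore embed simultaneously, as gadgets of points $x,x'$ of a single action. Consequently,

$$\tau_Q(\gamma,b)=\tau_{Q'}(\gamma',b')\iff b=b'\ \text{ and }\ \gamma x=\gamma'x'. \tag{2}$$

So any two tuples in $Y$ are equal or disjoint. Moreover, for all fragments $Q,Q'$ and all $s\in S$,

$$\pi_Q(\gamma)=\pi_{Q'}(\gamma')\iff\pi_Q(s\gamma)=\pi_{Q'}(s\gamma'),$$

whenever the four group elements lie in $W$. Indeed, either equality implies that the fragments share a terminal, and then (2) applies.

Thus $\pi_Q(\gamma)\mapsto\pi_Q(s\gamma)$ is a well-defined partial injection of $Y$. Extend it to a permutation for each $s$. By induction on length, $\gamma\,\pi_Q(1)=\pi_Q(\gamma)$ for all $\gamma\in W$. By (2) with $Q=Q'$, the point $\pi_Q(1)$ is good in this action.

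Map $\tau_Q(\gamma,b)$ to $(\pi_Q(\gamma),b)$, and map $Q$ to the gadget of $\pi_Q(1)$ with the same $\sigma$. This is a homomorphism from $G$ to $A(Y)$. The latter is 3-colorable by Lemma 2.3, a contradiction. ∎

**Typed Graphs $\Longrightarrow$ Triangle-Free Graphs:** Types cannot be recorded by attaching markers, since a subgraph could omit them. We record them in the sizes of parts that a non-3-colorable subgraph is forced to keep.

The Hoffman–Singleton graph is triangle-free and 7-regular, has $50$ vertices, and has nontrivial eigenvalues $2$ and $-3$. Let $D$ be its tensor product with $K_3$. Then $D$ is triangle-free and 14-regular, and the $K_3$ coordinate splits its $150$ vertices into three color classes.

The least eigenvalue of $D$ is $-7$, and its eigenvectors are constant on each class. By Hoffman's ratio bound and its equality case [5], independent sets of $D$ have at most $50$ vertices, and those of size $50$ are exactly the three classes. Fix two vertices $p,q$ in one class.

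Put $L_i=(150\Delta+1)^i$ and $N=L_{m+1}$. For a subgraph $A$ of a member of $\mathcal A$, define an untyped graph $\hat A$ as follows.

- For each vertex $v$ of type $i$ and each edge $e$ at $v$, form an *arm* from $L_i$ copies of $D$, identifying the vertex $q$ of each copy with the vertex $p$ of the next. Identify the first $p$ with $v$, and call the last $q$ the *end* $v_e$.
- Replace each edge $e=uv$ by the edge $u_ev_e$, called a *link*.

The vertex $v$ with its arms is the *spider* with *center* $v$. It has fewer than $L_{i+1}$ vertices, and it has a 3-coloring that gives all its ends any one prescribed color.

Every cycle within a spider lies in one copy of $D$, and so has length at most $150$. Every cycle through a link traverses a whole arm, and so is longer. In particular, $\hat A$ is triangle-free. Its degrees are at most $28\Delta$. Define

$$\varrho=(12h+2)N,\qquad \ell=(28\Delta)^{\varrho+1},\qquad \mathcal H=\mathrm{Loc}_\ell(\{\hat A:A\in\mathcal A\}),\qquad \kappa=\eta/N .$$

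The graphs in $\mathcal H$ are triangle-free and have degrees at most $28\Delta$.

Membership in $\mathcal H$ is decidable, uniformly in $T$ and $k$. Indeed, a subgraph of $\widehat{A(X)}$ on at most $\ell$ vertices lies in $\widehat{A'}$ for some $A'\subseteq A(X)$ with at most $\ell(\Delta+1)$ vertices. Let $X_0$ be the set of points owning the terminals and internal vertices of $A'$. Restricting the action to $WX_0$ preserves $A'$. So it suffices to examine actions with at most $\ell(\Delta+1)|W|$ points.

**Lemma 2.5** *If $(*)$ holds, every graph in $\mathcal H$ is 3-colorable. If $\mathrm{val}(T)=1$, some $H\in\mathcal H$ has $\chi_f(H)\ge3+\kappa$.*

*Proof.* Assume $(*)$, and let $G\in\mathcal H$ be a subgraph-minimal graph that is not 3-colorable. Such a graph is 3-edge-connected [9]. A *cluster* is a component of the spanning subgraph formed by the edges that lie on cycles of length at most $150$.

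Take a vertex $v_0$. The ball of radius $\varrho$ around it has at most $\ell$ vertices, so it embeds in some $\hat A$. Delete the edges mapped to links, and call the remaining components of the ball *pieces*. Each piece lies in one spider. Call a piece *inner* if it has a vertex within distance $12hN$ of $v_0$. Every edge, and every cycle of length at most $150$, that meets an inner piece lies in the ball.

Let $P$ be an inner piece, lying in a spider of type $i$. Since $P$ is 3-colorable, it is not all of $G$, so at least three edges leave it. These are links at distinct ends. Hence $P$ contains the center and a path through a whole arm, and

$$L_i\le|V(P)|<L_{i+1}. \tag{3}$$

Also, $P$ has no bridge. Otherwise, the side of the bridge not containing the center would lie in one arm. Only the bridge and one link could leave that side, contrary to 3-edge-connectivity.

So every edge of $P$ lies on a cycle of length at most $150$, while no edge leaving $P$ does. Thus every inner piece is a cluster. Distinct inner pieces lie in distinct spiders, since each contains its spider's center.

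As $v_0$ was arbitrary, every cluster satisfies (3) for a unique $i$. Contract each cluster to a vertex of type $i$, obtaining a typed graph $G^*$. A connected set of at most $12h$ clusters lies within distance $12hN$ of any of its vertices. The embedding of the ball around such a vertex sends these clusters to distinct spiders of the correct types, and sends the edges between them to links. Hence $G^*\in\mathrm{Loc}_{12h}(\mathcal A)$.

By Lemma 2.4, $G^*$ is 3-colorable. Color each cluster through an embedding in a spider, giving all ends the color of that cluster in $G^*$. This 3-colors $G$, a contradiction.

For the second claim, take $A\in\mathcal A$ with $\delta(A)>\eta$. Suppose that a random independent set $I$ of $\hat A$ contains each vertex with probability at least $\frac13-\kappa$. A given copy of $D$ then has fewer than $50$ vertices in $I$ with probability at most $150\kappa$.

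Let $J$ consist of the centers $v\in I$ such that every copy of $D$ in the spider of $v$ has $50$ vertices in $I$. All ends of such a spider lie in $I$, so $J$ is independent in $A$. Each vertex of $A$ belongs to $J$ with probability at least

$$\tfrac13-\kappa(1+150\Delta L_m)\ \ge\ \tfrac13-\kappa N\ =\ \tfrac13-\eta,$$

a contradiction. Hence $\delta(\hat A)>\kappa$, which implies $\chi_f(\hat A)\ge3+\kappa$. ∎

**Triangle-Free Graphs $\Longrightarrow$ LP Gap:** We amplify the gap by lexicographic powers, while keeping the forbidden list finite.

A *module* is a vertex set such that each outside vertex is adjacent to all of it or to none of it. A graph is *prime* if it has at least four vertices and its only nonempty modules are the singletons and the whole set. We use two known facts.

- A graph with at least two vertices is disconnected, has a disconnected complement, or arises from a prime graph by substituting graphs for its vertices (Gallai [11]).
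- A prime graph containing a triangle has a prime induced subgraph on at most six vertices that contains a triangle (Olariu [16]).

A *tower* of height $0$ is a single vertex. A tower of height $t+1$ arises from the path $P_4$ by substituting a tower of height $t$ for one vertex. Let $\mathcal F_t$ consist of the towers of height $t+1$ and the prime graphs on at most $2\ell$ vertices that are not in $\mathcal H$. This list is finite and computable. Put $\mathcal G_t=\mathrm{Forb}(\mathcal F_t)$.

Any two vertices of a tower lie on a common induced $P_4$. So no member of $\mathcal F_t$ has a module of size two, and $\mathcal G_t$ is closed under clique replacement.

**Lemma 2.6** *We always have $\bar r(\mathcal G_t)<\infty$. If $(*)$ holds, then $\bar r(\mathcal G_t)\le(3/2)^t$. If $\mathrm{val}(T)=1$, then $r(\mathcal G_t)\ge\big((3+\kappa)/2\big)^t$.*

*Proof.* We first show that every prime $Q\in\mathcal G_t$ belongs to $\mathcal H$. By Olariu's theorem, $Q$ is triangle-free. If $Q\notin\mathcal H$, it has a connected induced subgraph $F\notin\mathcal H$ with between $4$ and $\ell$ vertices.

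Call two vertices *twins* if they have the same neighborhood. While $F$ has twins, add a vertex of $Q$ adjacent to exactly one of them. This splits a twin class, and the new vertex forms a class of its own. So the number of vertices minus the number of twin classes decreases, and we reach a connected twin-free graph on at most $2\ell$ vertices.

This graph is prime. A nontrivial module would have an outside neighbor, hence be independent, hence consist of twins. The graph therefore belongs to $\mathcal F_t$, a contradiction.

Every vertex of such a $Q$ lies on an induced $P_4$. Indeed, it lies on an induced three-vertex path. Some vertex is adjacent to exactly one end of that path, and triangle-freeness makes the extended path induced.

*Upper bounds.* Let $c\ge1$ be such that $\chi\le c\,\omega$ for all graphs obtained from members of $\mathcal H$ by clique replacements. The value $c=28\Delta+1$ always works. Under $(*)$ we can take $c=3/2$, by Lemma 2.5 and the following standard borrowing argument from channel assignment.

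Fix a 3-coloring with colors in $\mathbb Z_3$, and let each $v$ be replaced by a clique of size $n_v$. Suppose first that $n_v\le2j$ for all vertices and $n_u+n_v\le2j$ for all edges. Take three palettes of $j$ colors. A vertex of color $i$ uses the first $\min(n_v,j)$ colors of palette $i$ and the last $\max(n_v-j,0)$ colors of palette $i+1$. This is a proper coloring, and it handles $\omega=2j$. If $\omega=2j+1$, the vertices with $n_v>j$ are independent. Spending one extra color on one copy of each reduces to the previous situation, for a total of $3j+1$ colors.

We now prove $\chi(G)\le c^t\omega(G)$ for all $t\ge0$ and $G\in\mathcal G_t$, by induction on $|V(G)|$. The inequality holds for a single vertex and is preserved by disjoint unions and joins. Otherwise $G$ arises from a prime $Q\in\mathcal H$ by substituting graphs $G_v$.

Each $v$ lies on an induced $P_4$ of $Q$. So $t\ge1$ and $G_v$ has no induced tower of height $t$, that is, $G_v\in\mathcal G_{t-1}$. Let $Q'$ arise from $Q$ by replacing each $v$ with a clique of size $\chi(G_v)$. Then

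$$\chi(G)\le\chi(Q')\le c\,\omega(Q')\le c\cdot c^{t-1}\omega(G).$$

*Lower bound.* Take $H\in\mathcal H$ with $\chi_f(H)\ge3+\kappa$. Let $H^0$ be a single vertex. Obtain $H^t$ by substituting a copy of $H^{t-1}$, called a *fiber*, for each vertex of $H$. Then $\omega(H^t)=2^t$ and $\chi_f(H^t)=\chi_f(H)^t$ [17]. It remains to show that $H^t\in\mathcal G_t$, which we do by induction on $t$. The case $t=0$ is clear.

A prime induced subgraph of $H^t$ either lies in one fiber or meets each fiber at most once. In both cases it belongs to $\mathcal H$.

Suppose that $H^t$ contains an induced tower of height $t+1$. Its inner tower of height $t$ is connected and, by induction, does not lie in one fiber. So the inner tower has an edge $ab$ between two fibers. One of the three outer vertices is adjacent to both $a$ and $b$. As $H$ is triangle-free, that vertex shares a fiber with one of them, say $a$.

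The $P_4$ formed by $a$ and the outer vertices is prime, so it lies entirely in this fiber. Then $b$ is adjacent to all three outer vertices, which is impossible in a tower. ∎

**Proof of Theorem 1.1:** Given a machine $M$, compute the test $T$ of Theorem 2.1. For each $k$, write $\mathcal H_k$, $\kappa_k$ and $\mathcal F_{k,t}$ for the objects constructed above.

Suppose that an algorithm performs the first task. Every list $\mathcal F_{k,t}$ satisfies its promise. Run the algorithm on all these lists, searching for an output smaller than $\big((3+\kappa_k)/2\big)^t$.

If $M$ halts, Lemma 2.6 shows that there is no such output. If $M$ does not halt, then $(*)$ holds for some $k$. For this $k$ the output is at most $\phi\big((3/2)^t\big)=(3/2)^{t+o(t)}$, so the search succeeds for large $t$. Running the search in parallel with $M$ decides the halting problem, a contradiction.

For the second task, $\mathcal H_k$ is defined by forbidding as subgraphs the connected graphs on at most $\ell$ vertices that are not in $\mathcal H_k$. This computable list includes a triangle and a star. Take $\epsilon=\kappa_k/3$ and search for a $k$ whose output is below $3+\kappa_k/2$. By Lemma 2.5, the search succeeds exactly when $M$ does not halt, which gives the same contradiction. ∎

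## References

[1] Jonathan Block and Shmuel Weinberger. Aperiodic tilings, positive scalar curvature, and amenability of spaces. *Journal of the AMS*, 5:907–918, 1992.

[2] Lewis Bowen, Michael Chapman, Alexander Lubotzky, and Thomas Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

[3] Lewis Bowen, Michael Chapman, and Thomas Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[4] Samuel Braunfeld. The undecidability of joint embedding and joint homomorphism for hereditary graph classes. *Discrete Mathematics & Theoretical Computer Science*, 21(2), 2019.

[5] Andries E. Brouwer and Willem H. Haemers. *Spectra of Graphs*. Springer, 2012.

[6] Parinya Chalermsook, Ameet Gadekar, Kamyar Khodamoradi, and Joachim Spoerhase. Independent set in $k$-claw-free graphs: Conditional $\chi$-boundedness and the power of LP/SDP relaxations. arXiv:2308.16033.

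[7] Parinya Chalermsook and Daniel Vaz. A note on fractional coloring and the integrality gap of LP for maximum weight independent set. *Electronic Notes in Discrete Mathematics*, 55:113–116, 2016.

[8] Endre Csóka. An undecidability result on limits of sparse graphs. *Electronic Journal of Combinatorics*, 19(2), 2012.

[9] Gabriel A. Dirac. The structure of $k$-chromatic graphs. *Fundamenta Mathematicae*, 40:42–55, 1953.

[10] Zdeněk Dvořák, Jean-Sébastien Sereni, and Jan Volec. Subcubic triangle-free graphs have fractional chromatic number at most 14/5. *Journal of the London Mathematical Society*, 89:641–662, 2014.

[11] Tibor Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:25–66, 1967.

[12] Michael R. Garey, David S. Johnson, and Larry Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1:237–267, 1976.

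[13] Stefanie Gerke and Colin McDiarmid. Graph imperfection, and Graph imperfection II. *Journal of Combinatorial Theory, Series B*, 83:58–78 and 79–101, 2001.

[14] Hamed Hatami and Serguei Norine. Undecidability of linear inequalities in graph homomorphism densities. *Journal of the AMS*, 24:547–565, 2011.

[15] Zhengfeng Ji, Anand Natarajan, Thomas Vidick, John Wright, and Henry Yuen. MIP\* = RE. arXiv:2001.04383.

[16] Stephan Olariu. On the closure of triangle-free graphs under substitution. *Information Processing Letters*, 34:97–101, 1990.

[17] Edward R. Scheinerman and Daniel H. Ullman. *Fractional Graph Theory*. Wiley, 1997.

[18] Ingo Schiermeyer and Bert Randerath. Polynomial $\chi$-binding functions and forbidden induced subgraphs: A survey. *Graphs and Combinatorics*, 35:1–31, 2019.
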